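# Choosing pathways for network-constrained regression: a polynomial-time procedure and a nearly matching cryptographic lower bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** Network-constrained regression smooths coefficients over a graph assembled from known pathways. A database offers many pathways, and only some of them suit a given phenotype. Giving each pathway its own penalty weight leads to a non-convex tuning problem, for which grid search takes exponential time. We ask how well the weights can be chosen in polynomial time.

**Results:** We consider $n$ observations on $p$ Gaussian predictors with a known, well-conditioned covariance, Gaussian errors and a response of variance at most one. The benchmark is the usual roughness-plus-degrees-of-freedom risk bound at the best weights for $M$ pathways. For the combinatorial Laplacians of arbitrary weighted graphs, a polynomial-time reweighting procedure attains this benchmark up to a constant factor and a remainder of order $p^{2/3}M^{1/3}/n$, ignoring logarithms. Exhaustive search has remainder $M/n$, again ignoring logarithms. If pseudorandom functions with small branching programs exist, as follows from the decisional Diffie–Hellman assumption, no polynomial-time estimator improves our remainder by a power of $p$. Under the same assumption, normalized Laplacians of weighted graphs with loops force a remainder of nearly $p/n$.

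**Conclusions:** In this model, and conditionally on a standard cryptographic assumption, the worst-case price of choosing pathways efficiently is determined up to factors $p^{o(1)}$. It can exceed the statistical price polynomially, and it depends on which Laplacian is used.

## 1 INTRODUCTION

Pathway information can make regression on genomic data feasible when genes far outnumber samples. Li and Li (2008) added the penalty $\beta^TL\beta$ to the lasso criterion, where $L$ is the Laplacian of a gene network. Their network was formed by merging 33 KEGG pathways. They left open how the pathways should be chosen, and how the normalized and combinatorial Laplacians compare. Later theory for such penalties, including Li and Li (2010), Huang *et al.* (2011) and Tran *et al.* (2022), works with one network at a time.

With pathway Laplacians $L_1,\ldots,L_M$, choosing a network amounts to choosing the weights in

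$$L_\lambda=\lambda_1L_1+\cdots+\lambda_ML_M,\qquad \lambda_m\ge0. \tag{1}$$

Pathways cannot be judged separately. Two of them may connect a large module although neither does so alone, and an edge that is harmless in one combination may join two unrelated modules in another.

Existing approaches leave a gap between computation and theory.

- Algorithms for multiple smoothing parameters (Gu and Wahba, 1991; Wood and Fasiolo, 2017) search for local optima of non-convex criteria.
- Aggregation yields global guarantees (Dalalyan and Salmon, 2012; Bellec and Yang, 2020). It requires a list of estimators or of one-parameter families, and a list covering (1) is exponentially long.
- Convex criteria for weighting networks exist (Tsuda *et al.*, 2005), but we know of no risk comparison with the best weights for them.
- Multiple kernel learning (Argyriou *et al.*, 2005; Koltchinskii and Yuan, 2010) adds the inverses of the penalties. It describes a sum of signals that are each smooth on one graph, whereas (1) describes one signal that is smooth on several graphs.
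- Near-optimal estimates are computable when bounds on all the $\beta^TL_m\beta$ are known (Juditsky and Nemirovski, 2018). In our problem these are the unknown quantities.

In this article, we give a procedure that learns the weights from $n/2$ convex network-constrained fits. For Gaussian linear models with a known predictor covariance, it attains the standard risk bound of every weight vector simultaneously, up to a remainder that is nearly linear in the total weight and logarithmic in the number of penalties. To our knowledge, this is the first global guarantee of this kind in polynomial time for general sums of quadratic penalties.

For combinatorial Laplacians and well-conditioned covariances, we then remove all dependence on the size of the weights. The remainder becomes $p^{2/3}\{k\log(2Mp)\}^{1/3}/n$ when the competitor uses $k$ pathways. Under a cryptographic assumption, we show that this is optimal among all polynomial-time estimators up to factors $p^{o(1)}$.

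Several tools are borrowed. The weight update is an exponentiated gradient step (Kivinen and Warmuth, 1997), with a second-order correction in the spirit of Cesa-Bianchi *et al.* (2007) and Steinhardt and Liang (2014). Cryptographic limits on learning and on sample size go back to Kearns and Valiant (1994) and Decatur *et al.* (1999). Zhang *et al.* (2014) obtained a computational gap for sparse regression using ill-conditioned designs. Our lower bounds use independent standard normal predictors, so the difficulty comes entirely from the pathways.

Section 2 defines the model and the algorithm. Section 3 gives the risk bounds and Section 4 the lower bounds. A discussion follows, and all proofs are in the Appendix.

## 2 NETWORK-CONSTRAINED REGULARIZATION WITH MANY PATHWAYS

We observe an even number $n$ of independent pairs $(x_i,y_i)$ with

$$y_i=x_i^T\beta+\epsilon_i,\qquad x_i\sim N(0,\Sigma),\qquad \epsilon_i\sim N(0,\sigma^2),\qquad \beta^T\Sigma\beta+\sigma^2\le1, \tag{2}$$

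where $\epsilon_i$ is independent of $x_i$. The covariance $\Sigma$ is known and satisfies $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$, while $\beta$ and $\sigma$ are unknown. Constants $C$ depend only on $\kappa$. We write $|b|$ for the Euclidean norm and $|b|_\Sigma^2=b^T\Sigma b$.

A *library* consists of $M$ graphs on the $p$ genes, with non-negative edge weights $w_m(u,v)$. The graphs may overlap arbitrarily. Unless stated otherwise, $L_m$ is the combinatorial Laplacian,

$$b^TL_mb=\sum_{u\sim v}w_m(u,v)(b_u-b_v)^2 .$$

The normalized Laplacian replaces $b_u$ by $b_u/\sqrt{d_u}$, where $d_u$ is the degree of $u$ in that graph, including the weight of any loop.

Let $n_1=n/2$, and let $(\mathbf X,\mathbf y)$ be the first $n_1$ observations, with error vector $\boldsymbol\epsilon$. Fix a lasso parameter $\alpha\ge0$. For a non-negative definite matrix $L$, define

$$\hat\beta(L)\in\mathop{\rm argmin}_{|b|_\Sigma\le1}\Big\{n_1^{-1}|\mathbf y-\mathbf Xb|^2+2\alpha|b|_1+b^TLb\Big\}. \tag{3}$$

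This is the criterion of Li and Li (2008), restricted to a ball known to contain $\beta$. To describe its risk, put

$$D(e)=n_1^{-1}\big(|\mathbf Xe|^2-\boldsymbol\epsilon^T\mathbf Xe\big)+\alpha\big(|\beta+e|_1-|\beta|_1\big),$$

$$Z(L)=\sup_{|\beta+e|_\Sigma\le1}\big\{|e|_\Sigma^2-e^TLe-2D(e)\big\},\qquad V(L)=E\,Z(L).$$

Let ${\rm df}(L)={\rm tr}(I+L)^{-1}$ be the effective degrees of freedom. The following is the standard analysis for a fixed penalty.

**LEMMA 1.** *In model (2), $E|\hat\beta(L)-\beta|_\Sigma^2\le\beta^TL\beta+V(L)$. If $\alpha=0$, then $V(L)\le C\{1+{\rm df}(L)\}/n$.*

Our benchmark is therefore

$$R_k(\beta)=\inf\big\{\beta^TL_\lambda\beta+{\rm df}(L_\lambda)/n:\ \lambda\ge0\text{ has at most }k\text{ non-zero entries}\big\}. \tag{4}$$

It is the bound available to an oracle who knows $\beta$ and picks both the pathways and their weights.

### 2.1 Solution and algorithm

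The algorithm accepts any matrices $P_1,\ldots,P_J$ with $0\preceq P_j\preceq\Sigma$, for instance rescaled Laplacians of either type. Write $P_\theta=\sum_j\theta_jP_j$, and denote the second half of the data by $(x_i',y_i')$, $i=1,\ldots,n_1$.

Start with $\theta_{1j}=1/J$ for all $j$. For $i=1,\ldots,n_1$:

1. Compute $b_i=\hat\beta(P_{\theta_i})$ from the first half of the data.
2. Use one new observation to score each penalty:
$$s_{ij}=2\,(y_i'-x_i'^Tb_i)\,x_i'^T\Sigma^{-1}P_jb_i+b_i^TP_jb_i .$$
3. Set $\theta_{i+1,j}=\theta_{ij}\exp(-s_{ij}/100)$.

The estimate is $\bar\beta=n_1^{-1}\sum_ib_i$.

Let $e_i=b_i-\beta$, and let $E_i$ denote expectation conditional on all data used before step 2 of round $i$.

**LEMMA 2.** *In model (2), for all $i$ and $j$,*

$$E_i\,s_{ij}=\beta^TP_j\beta-e_i^TP_je_i,\qquad E_i\exp(-s_{ij}/100)\le1+e_i^TP_jb_i/50 .$$

The first identity explains the update. A penalty loses weight when the true coefficients are rough with respect to it. It gains weight when the current estimation error is rough with respect to it, because the penalty can then remove that error. The difference between these two quantities has an unbiased estimate from a single observation.

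## 3 PROPERTIES OF THE PROPOSED PROCEDURE

We first give an oracle inequality for general quadratic penalties, and then a bound for Laplacians that is uniform over the weights.

### 3.1 The oracle inequality

**THEOREM 1.** *In model (2), let $0\preceq P_j\preceq\Sigma$ for all $j$, and let $\alpha\ge0$. For every $\theta\in[0,\infty)^J$,*

$$E|\bar\beta-\beta|_\Sigma^2\le\beta^TP_\theta\beta+V(P_\theta)+\frac{200}{n}\Big\{1+\sum_{j=1}^J\theta_j\log(1+J\theta_j)\Big\}. \tag{5}$$

The first two terms are exactly the bound of Lemma 1 for the weights $\theta$. No commutativity or incoherence among the penalties is required. Unsuitable pathways, however badly misspecified, enter (5) only through $\log J$.

### 3.2 Arbitrary pathways and arbitrary weights

The oracle in (4) may use very large weights, for which (5) is uninformative. For combinatorial Laplacians, each pathway can be replaced by a penalty of bounded norm at a limited cost. The replacement is the parallel sum with $tI$ (Anderson and Duffin, 1969).

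**LEMMA 3.** *Let $A_1,\ldots,A_k$ be combinatorial Laplacians of weighted graphs on $p$ vertices, and let $t>0$. Put $H_m=tA_m(tI+A_m)^{-1}$. Then*

$${\rm df}\Big(\sum_mH_m\Big)\le16\,{\rm df}\Big(\sum_mA_m\Big)+\frac{32p}{\sqrt t}.$$

Let $\Pi_{mr}$ be the projection on the $r$ leading eigenvectors of $L_m$. We call the algorithm run with $\alpha=0$ and the $J=Mp$ penalties $\Pi_{mr}/\kappa$ the *spectral version*. It has no tuning parameter.

**THEOREM 2.** *In model (2), for every library of combinatorial Laplacians and every $1\le k\le M$, the spectral version satisfies*

$$E|\bar\beta-\beta|_\Sigma^2\le C\Big[R_k(\beta)+\frac{p^{2/3}\{k\log(2Mp)\}^{1/3}}{n}\Big]. \tag{6}$$

The computation consists of $M$ eigendecompositions and $n/2$ convex programs, and takes polynomial time. With unlimited computation the remainder is much smaller.

**PROPOSITION 1.** *In the setting of Theorem 2, for each $k$, validation over a grid of at most $(2Mp)^{Ck}$ weight vectors gives an estimator with risk at most $C\{R_k(\beta)+k\log(2Mp)/n\}$.*

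As an illustration, take $\Sigma=I$, $p$ even, $n\le p$ and $\beta_u=p^{-1/2}\cos\{\pi(u-1/2)/p\}$. Let two pathways contain the edges $\{u,u+1\}$ with $u$ odd and $u$ even, respectively. Let a third contain the edges $\{u,p+1-u\}$.

Each pathway alone has ${\rm df}\ge p/2$. All three with a common weight $\lambda$ have roughness at least $\lambda$ and ${\rm df}\ge p/(1+6\lambda)$. For none of these choices does the bound in (4) tend to zero. The first two pathways together form a path, and with weight $p^{2/3}$ they give $R_2(\beta)\le Cp^{2/3}/n$. Hence $\bar\beta$ is consistent once $n\gg p^{2/3}(\log p)^{1/3}$. This remains true if polynomially many arbitrary pathways are added to the library.

## 4 COMPUTATIONAL LOWER BOUNDS

A *branching program* on $z\in\{0,1\}^\nu$ is a directed acyclic graph with a start node and two sinks, labeled 0 and 1. Every non-sink node reads one bit of $z$ and has one outgoing arc for each value of that bit. The output is the label of the sink reached from the start.

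**ASSUMPTION 1.** There is an integer $c_0\ge2$ with the following property. For infinitely many $\nu$, there are an efficiently samplable random key $z\in\{0,1\}^\nu$ and Boolean functions $F_1(z),F_2(z),\ldots$, each computed by a branching program with at most $B=\nu^{c_0-1}$ nodes. For every fixed $c$, polynomial-size circuits distinguish $(F_1(z),\ldots,F_{\nu^c}(z))$ from uniform bits only with advantage $o(1)$.

Naor and Reingold (2004) constructed pseudorandom functions that are computable in logarithmic depth from a preprocessed key, assuming that the decisional Diffie–Hellman problem is hard. Such functions have branching programs of polynomial size (Barrington, 1989). Assumption 1 therefore follows from the hardness of that problem for polynomial-size circuits.

We call an estimator *efficient* if randomized circuits of size polynomial in $p$ compute it from the data, given to polynomially many digits. The circuits may depend arbitrarily on the library and on $n$. The estimator need not be a penalized least squares fit or select any pathways.

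### 4.1 The combinatorial Laplacian

**THEOREM 3.** *Suppose Assumption 1 holds, and fix $\gamma\in[0,1)$ and $\tau>0$. There are $\delta>0$, a sequence of libraries of unweighted pathways with $p\to\infty$ and $p^{\gamma-\tau}\le M\le p^{\gamma+\tau}$, and integers $N$ with*

$$p^{2/3-\tau}M^{1/3}\le N\le p,\qquad M\log(2Mp)\le p^{-\delta}N,$$

*such that the following holds. Let $\Sigma=I$, $\sigma^2=1/2$ and $N\le n\le p$. For every efficient estimator $\tilde\beta$ and all large $p$, some $\beta$ with $|\beta|^2\le1/4$ satisfies*

$$R_M(\beta)\le p^{-\delta}\frac Nn\qquad\text{and}\qquad E|\tilde\beta-\beta|^2\ge\frac{N}{80n}.$$

Thus the remainder in (6) with $k=M$ cannot be reduced by a power of $p$, even if $C$ is replaced by $p^{o(1)}$. This holds at every polynomial growth rate of $M$ below $p$. When $n$ is of order $N$, exhaustive search is consistent on these problems and no efficient estimator is.

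The linear dependence on the weights in (5) is also necessary under Assumption 1. If the sum in (5) could be replaced by $(\sum_j\theta_j)^{1-\tau}p^{o(1)}$, the proof of Theorem 2 with $t=(p/M)^{2/3}p^{\tau/3}$ would improve (6) by a power of $p$, contradicting Theorem 3.

### 4.2 The normalized Laplacian and the choice of benchmark

Taking $\alpha=0$ and $\theta=0$ in (5) always gives risk $Cp/n$. Two modifications of the problem make this trivial remainder nearly optimal.

**THEOREM 4.** *Suppose Assumption 1 holds, and fix $\tau>0$. In each case below there is a sequence of libraries with $p\to\infty$ and $M\le p^\tau$, and integers $p^{1-\tau}\le N\le p$, with the following property. For $\Sigma=I$, $\sigma^2=1/2$ and $N\le n\le p$, every efficient estimator has, for all large $p$, risk at least $N/(80n)$ at some $\beta$ with $|\beta|^2\le1/4$ of the stated form.*

*(a) The $L_m$ are normalized Laplacians of weighted graphs with loops, and $\beta$ lies in the two-dimensional null space of a sum of some of them. In particular, $R_M(\beta)\le2/n$.*

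*(b) The $L_m$ are combinatorial Laplacians of unweighted graphs, and $\beta$ lies within squared distance $p^{-\delta}N/n$ of such a two-dimensional null space, for a fixed $\delta>0$.*

Part (a) separates the two Laplacians. Theorem 1 covers both, but Theorem 2 has no analogue under arbitrary degree scaling. Part (b) explains our benchmark: the roughness term in (4) cannot be replaced by the squared bias of the smoother.

## 5 DISCUSSION

We have shown that the weights of many network penalties can be learned with a global guarantee by repeatedly solving the convex problem of Li and Li (2008). For combinatorial Laplacians in model (2), the cost is about $p^{2/3}M^{1/3}$ additional degrees of freedom, against about $M$ for exhaustive search. Under Assumption 1, no efficient method avoids this cost on all libraries, including methods based on marginal likelihood or posterior sampling.

The exponent arises from a balance. Capping the strength of each pathway at $t$ loses $p/\sqrt t$ degrees of freedom, and learning $M$ weights of size $t$ costs $Mt$. The libraries that force both losses are artificial. On a particular biological library, (5) may be far smaller than (6).

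Several restrictions remain. The scores require $\Sigma$, and our bounds scale with the variance of the response rather than that of the error. We control the estimation error and do not claim that the final weights identify the relevant pathways. Theorem 1 allows a lasso term, but the sharp price in terms of the number of non-zero coefficients is not determined here. Finally, the constants were chosen for the proofs, and the procedure has not been evaluated numerically.

## APPENDIX: PROOFS

### A.1 Proof of Lemma 1

Let $b=\hat\beta(L)$ and $e=b-\beta$. Since $\beta$ is feasible in (3), the first-order optimality condition gives

$$D(e)\le-e^TLb. \tag{7}$$

Therefore

$$|e|_\Sigma^2\le Z(L)+e^TLe-2e^TLb=Z(L)+\beta^TL\beta-b^TLb,$$

which proves the first claim.

Now let $\alpha=0$. Put $S=\Sigma+L$, $\hat\Sigma=\mathbf X^T\mathbf X/n_1$ and $\xi=\mathbf X^T\boldsymbol\epsilon/n_1$. The expression maximized in $Z(L)$ equals

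$$2e^T(\Sigma-\hat\Sigma)e-e^TSe+2\xi^Te.$$

On the event $\Omega=\{\|S^{-1/2}(\hat\Sigma-\Sigma)S^{-1/2}\|\le1/4\}$, it is at most $2\xi^TS^{-1}\xi$. This bound has mean $2\sigma^2\,{\rm tr}\,\Gamma/n_1$, where $\Gamma=S^{-1/2}\Sigma S^{-1/2}$ satisfies $\|\Gamma\|\le1$ and ${\rm tr}\,\Gamma\le\kappa^2{\rm df}(L)$. In all cases $Z(L)\le4+|\boldsymbol\epsilon|^2/(2n_1)$, whose mean given $\mathbf X$ is at most 5.

By Koltchinskii and Lounici (2017), for $u\ge1$ the sample covariance of $n_1$ draws from $N(0,\Gamma)$ is within

$$C\big\{\sqrt{({\rm tr}\,\Gamma+u)/n_1}+({\rm tr}\,\Gamma+u)/n_1\big\}$$

of $\Gamma$ in operator norm, with probability at least $1-e^{-u}$. If $1+{\rm tr}\,\Gamma\le cn_1$ for a small constant $c$, this gives $P(\Omega^c)\le e^{-cn_1}$. In either case, $P(\Omega^c)\le C(1+{\rm tr}\,\Gamma)/n$, and the second claim follows. ∎

### A.2 Proof of Lemma 2

Drop the indices and write $s=2g+q$, with $q=b^TPb\le1$ and $g=(y'-x'^Tb)(x'^T\Sigma^{-1}Pb)$. Then $\bar g=E_ig=-e^TPb$, and $2\bar g+q=\beta^TP\beta-e^TPe$.

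The two factors of $g$ are centered Gaussian variables. Their variances are at most $4$ and $b^TP\Sigma^{-1}Pb\le q$. Hence $|\bar g|\le2$ and

$$|g|\le2\sqrt q\,|U_1U_2|\le U_1^2+U_2^2,$$

where $U_1,U_2$ are standard normal and possibly dependent.

Let $\eta=1/50$. The Cauchy–Schwarz inequality gives $E_ig^4\le16\cdot105\,q^2$ and $E_i\exp(2\eta|g|)\le(1-8\eta)^{-1/2}$. Using $\exp(-x)\le1-x+x^2\exp(|x|)/2$ and Cauchy–Schwarz again,

$$E_i\exp(-\eta g)\le1-\eta\bar g+22\eta^2q\le(1-\eta\bar g)\exp(25\eta^2q).$$

The last step uses $1-\eta\bar g\ge0.96$. Since $s/100=\eta g+25\eta^2q$, the result follows. ∎

### A.3 Proof of Theorem 1

Let $\Phi_i=\sum_j\theta_{ij}$, so that $\Phi_1=1$. By Lemma 2 and (7),

$$E_i\Phi_{i+1}\le\Phi_i+e_i^TP_{\theta_i}b_i/50\le\Phi_i-D(e_i)/50 .$$

Summing over the rounds gives

$$\sum_iE\,2D(e_i)\le100\,(1-E\Phi_{n_1+1}). \tag{8}$$

Fix $\theta$ and put $L=P_\theta$. For $x>0$ we have $x\ge\theta_j\log(x/\theta_j)$, with the right side read as zero when $\theta_j=0$. Apply this to $x=\theta_{n_1+1,j}=J^{-1}\exp(-\sum_is_{ij}/100)$ and sum over $j$:

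$$\Phi_{n_1+1}\ge-\sum_j\theta_j\log(J\theta_j)-\frac1{100}\sum_i\sum_j\theta_js_{ij}.$$

By Lemma 2, $E\sum_j\theta_js_{ij}=\beta^TL\beta-E\,e_i^TLe_i$. Substituting in (8),

$$\sum_iE\{2D(e_i)+e_i^TLe_i\}\le n_1\beta^TL\beta+100\Big\{1+\sum_j\theta_j\log(1+J\theta_j)\Big\}.$$

By definition, $|e_i|_\Sigma^2\le Z(L)+2D(e_i)+e_i^TLe_i$. Dividing by $n_1$ and applying Jensen's inequality proves (5). ∎

Exact minimization is not needed. If (7) holds up to an error $1/n$ in each round, the bound increases by $2/n$.

### A.4 Proof of Lemma 3

Let $A=\sum_mA_m$ and $H=\sum_mH_m$. It suffices to prove, for each vertex $u$, that

$$[(I+H)^{-1}]_{uu}\le16\,[(I+A)^{-1}]_{uu}+32/\sqrt t. \tag{9}$$

We use two variational identities. For positive definite $S$,

$$1/[S^{-1}]_{uu}=\min\{f^TSf:f_u=1\}.$$

Also, by diagonalizing $A_m$,

$$f^TH_mf=\min_g\{g^TA_mg+t|f-g|^2\}.$$

Hence there are vectors $f,g_1,\ldots,g_k$ with $f_u=1$ and

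$$\mathcal E:=\frac1{[(I+H)^{-1}]_{uu}}=|f|^2+\sum_m\big\{g_m^TA_mg_m+t|f-g_m|^2\big\}\ge1 .$$

If $\mathcal E>\sqrt t/32$, then (9) holds. Assume therefore that $\mathcal E\le\sqrt t/32$. We construct one vector that can replace $f$ and all the $g_m$.

Put $r_v=\max_m|f_v-g_{m,v}|$. Then $\sum_vr_v^2\le\mathcal E/t\le\mathcal E^2/t$, so every $r_v\le1/32$. The set $U=\{v:f_v>1/4\}$ has at most $16\mathcal E$ elements. The intervals $[f_v-r_v,f_v+r_v]$, $v\in U$, thus have total length at most

$$2\sqrt{16\mathcal E}\sqrt{\mathcal E/t}\le1/4.$$

Remove these intervals from $[1/2,1]$ and call the remaining set $K$. Its Lebesgue measure is at least $1/4$. Define

$$\phi(x)={\rm Leb}\big(K\cap(-\infty,x]\big)/{\rm Leb}(K).$$

This function is 4-Lipschitz, vanishes on $(-\infty,1/2]$, has $\phi(1)=1$ and is constant on each removed interval.

It follows that $\phi(g_{m,v})=\phi(f_v)$ for all $m$ and $v$. For $v\in U$ the two arguments lie in one removed interval, and for $v\notin U$ both are below $1/2$. Set $f'_v=\phi(f_v)$. Then $f'_u=1$ and $|f'|^2\le16|f|^2$. Moreover,

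$$f'^TA_mf'=\sum_{v\sim v'}w_m(v,v')\{\phi(g_{m,v})-\phi(g_{m,v'})\}^2\le16\,g_m^TA_mg_m,$$

where $w_m$ denotes the edge weights of $A_m$. Thus $1/[(I+A)^{-1}]_{uu}\le16\mathcal E$, which gives (9). ∎

### A.5 Proofs of Theorem 2 and Proposition 1

Fix $\lambda$ with at most $k$ non-zero entries. Form $H_m$ and $H$ as in Lemma 3 from $A_m=\lambda_mL_m$. Since $H_m\preceq A_m$, we have $\beta^TH\beta\le\beta^TL_\lambda\beta$.

*Theorem 2.* The matrix $H_m$ has the same ordered eigenvectors as $L_m$, with eigenvalues $t\ge\zeta_1\ge\cdots\ge\zeta_p\ge\zeta_{p+1}:=0$. Therefore

$$H_m=\sum_r(\zeta_r-\zeta_{r+1})\Pi_{mr}.$$

So $H=P_\theta$ for some $\theta\ge0$ with $\sum_j\theta_j\le\kappa kt$. Theorem 1 and Lemmas 1 and 3 give

$$E|\bar\beta-\beta|_\Sigma^2\le\beta^TL_\lambda\beta+\frac Cn\Big\{1+{\rm df}(L_\lambda)+\frac p{\sqrt t}+kt\log(1+\kappa Mpt)\Big\}.$$

Take $t=[p/\{k\log(2Mp)\}]^{2/3}$ and then the infimum over $\lambda$. ∎

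*Proposition 1.* Take $t=p^2$. Let $\Lambda_m$ consist of 0 and the numbers $2^j$, $j\in\mathbb Z$, such that $1/(2M)\le2^j\mu\le t$ for some eigenvalue $\mu$ of $L_m$. The grid consists of the vectors in $\prod_m\Lambda_m$ with at most $k$ non-zero entries. Its size $G$ is at most $(2Mp)^{Ck}$.

Round each $\lambda_m$ down to the nearest $\lambda_m'\in\Lambda_m$. For every eigenvalue $\mu$ of $L_m$,

$$2\lambda_m'\mu+1/M\ge\min(\lambda_m\mu,t).$$

This is immediate if $\lambda_m\mu<1/M$. Otherwise the largest power of two not exceeding $\min(\lambda_m,t/\mu)$ belongs to $\Lambda_m$. Hence $I+H\preceq2(I+L_{\lambda'})$, and Lemma 3 gives ${\rm df}(L_{\lambda'})\le32\,{\rm df}(L_\lambda)+64$. By Lemma 1, the best fit on the grid, with $\alpha=0$, has risk at most $C\{R_k(\beta)+1/n\}$.

Select the fit with the smallest squared error on the second half of the data. A fit with error $e$ has excess loss $(x^Te)^2-2\epsilon x^Te$. This has mean $|e|_\Sigma^2\le4$ and sub-exponential norm at most $C|e|_\Sigma$. By Bernstein's inequality, with probability at least $1-2G\exp(-u)$, all the empirical excess losses are within $|e|_\Sigma^2/2+Cu/n$ of their means. Integrating over $u$, the selected fit has risk at most three times the best risk on the grid, plus $C\log(2G)/n$. ∎

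### A.6 The hard libraries

The construction has integer parameters $T,Q,h,\ell$. Each is a fixed power of $\nu$, and $h\ge8\ell B$. Put $N=TQ$, and for $n\ge N$ put $a=(8nh)^{-1/2}$.

*Switches.* Consider a branching program for a function $F$, with its start node taken to be a non-sink with no incoming arcs. A *switch* between terminals $u$ and $v$ is a copy of the program in which the start and the 0-sink are identified with $u$, and the 1-sink with $v$. Its other nodes are called internal. Arcs are treated as undirected edges, and loops are dropped.

Given a key $z$, call an arc *active* if it agrees with the bit being read. Before the identifications, the active arcs form two trees rooted at the sinks. Hence they connect every internal node to the terminal of the sink that it reaches. They connect $u$ to $v$ within the switch exactly when $F(z)=1$.

*Genes.* There are $T$ disjoint copies of the following graph, each with its own key. A copy has two hubs, $+$ and $-$, and $Q$ blocks. Block $i$ has a *core*, which is a path on $h$ genes, and two *arms* attached to the first gene of the core.

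- One arm leads to the hub $+$ through $\ell$ switches in series, each computing $F_i$.
- The other leads to the hub $-$ through $\ell$ switches in series, each computing $1-F_i$.

For every key, one arm of each block is connected throughout. The other, called *open*, is broken at every switch. A block has at most $3h/2$ genes, so $Nh\le p\le2Nh$.

*Pathways.* For each copy, key position and bit value, one pathway contains all the arcs of that copy that correspond to this position and value. The *core pathway* contains all core edges. The *ramp pathway* joins the two terminals of every switch. Thus $M=2\nu T+2$, and the library does not depend on the keys.

Given the keys, let $L_{\rm act}$ be the sum of the Laplacians of the core pathway and of the pathways that agree with the keys. In each copy, its graph has two components containing the hubs. It has one further component, of at most $3B$ genes, for each of the $\ell-1$ intermediate terminals of each open arm.

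*Coefficients.* In a copy with key $z$, define $\beta^z$ as follows. The hubs have values $\pm a$. Core $i$ and the terminals of its connected arm have value $a\{2F_i(z)-1\}$. The terminals of the open arm interpolate linearly between that value and its negative. Each internal node takes the value of the terminal of the sink that it reaches. The vector $\beta$ assembled from the $T$ copies satisfies

$$L_{\rm act}\beta=0,\qquad|\beta|^2\le2Nha^2\le1/4.$$

For $\omega\in\{0,1\}^Q$, define $\beta^\circ(\omega)$ in the same way with $\omega_i$ in place of $F_i(z)$, except that every internal node takes the value of the terminal $u$ of its switch. This vector can be computed without the key.

Write $F(z)=(F_1(z),\ldots,F_Q(z))$. The vectors $\beta^z$ and $\beta^\circ(F(z))$ differ only at internal nodes of open arms, and there by at most $2a/\ell$. So, within one copy,

$$n\,|\beta^z-\beta^\circ(F(z))|^2\le nQ\ell B\,(2a/\ell)^2=\frac{QB}{2h\ell}. \tag{10}$$

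The internal nodes carry information about the key. Spreading the change of sign over $\ell$ switches is what makes this information negligible.

**LEMMA 4.** *Suppose Assumption 1 holds, $\Sigma=I$, $\sigma^2=1/2$, and $n\ge N$ is polynomially bounded in $\nu$. Draw the $T$ keys independently. Suppose that either the coefficients in each copy are $\beta^z$ and $QB/(h\ell)\to0$, or they are $\beta^\circ(F(z))$. Then every efficient estimator has average risk at least $N/(80n)$ for large $\nu$.*

*Proof.* Guess the bit of each block from the sign of the sum of $\tilde\beta$ over its core. A wrong guess costs at least $ha^2=1/(8n)$ in squared error on that core. It suffices to show that the guess for a uniformly random block is wrong with probability at least $1/10$.

Consider the following test of a string $\omega\in\{0,1\}^Q$. Choose one copy at random and give it the coefficients $\beta^\circ(\omega)$. Draw keys for the other copies and give them the coefficients specified in the lemma. Simulate the data to the required precision and run the estimator. Choose a random block $i$ of the chosen copy, and accept if the guess differs from $\omega_i$. This test has polynomial size.

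The Kullback–Leibler divergence between the data distributions at coefficient vectors $b$ and $b'$ is $n|b-b'|^2$. Flipping $\omega_i$ changes at most $2h$ coefficients, each by at most $2a$, so it gives divergence at most 1. If $\omega$ is uniform, condition on the other bits and keys. Pinsker's inequality then shows that the test accepts with probability at least $(1-2^{-1/2})/2>0.14$.

By Assumption 1, the test accepts $\omega=F(z)$ with probability at least $0.14-o(1)$. This proves the second case. In the first case, (10) and Pinsker's inequality show that replacing $\beta^\circ(F(z))$ by $\beta^z$ in the chosen copy changes this probability by $o(1)$. ∎

### A.7 Proof of Theorem 3

We first bound the benchmark at the coefficients $\beta^z$. Give the ramp pathway weight $\rho$. Give the pathways in $L_{\rm act}$ a common weight tending to infinity, and the others weight zero. Only open arms contribute to the roughness, which equals

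$$\rho N\frac{4a^2}{\ell}=\frac{\rho N}{2nh\ell}.$$

The degrees of freedom converge to the trace of the inverse of the compression of $I+\rho L_{\rm ramp}$ to $\ker L_{\rm act}$. Restrict further to vectors vanishing on the $2T$ hub components. By eigenvalue interlacing, this lowers the trace by at most $2T$.

The restricted form splits over the $N$ open arms. On one arm, a vector with values $\psi\in\mathbb R^{\ell-1}$ at the intermediate terminals has squared norm at most $3B|\psi|^2$. Its quadratic form is at least $\rho\,\psi^T\Delta\psi$, where $\Delta$ is the Laplacian of a path with both ends fixed at zero. Since

$${\rm tr}\,\Delta^{-1}=\sum_{j=1}^{\ell-1}j(\ell-j)/\ell\le\ell^2/6,$$

each arm contributes at most $B\ell^2/(2\rho)$ to the trace. Taking $\rho=\ell\sqrt{Bh\ell}$ gives

$$nR_M(\beta)\le2T+N\sqrt{B\ell/h}. \tag{11}$$

For integers $c_1\ge3c_0$ and $c_2\ge0$, set

$$h=\nu^{c_1},\qquad\ell=\nu^{c_1-3c_0},\qquad Q=\nu^{2c_1-4c_0},\qquad T=\nu^{c_2}.$$

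Then $QB/(h\ell)=1/\nu$. By Lemma 4, some choice of keys gives risk at least $N/(80n)$.

Since $Q\ge\nu^{2c_0}$ and $B\ell/h\le\nu^{-2c_0}$, (11) gives $nR_M(\beta)\le3N\nu^{-c_0}$. Also $M\log(2Mp)=O(T\nu\log\nu)=o(N\nu^{-c_0})$. As $p$ is of the order of a fixed power of $\nu$, both quantities are at most $p^{-\delta}N$ for some $\delta>0$ and all large $\nu$.

Finally, $p\asymp\nu^{c_2+3c_1-4c_0}$ and $M\asymp\nu^{c_2+1}$, so

$$\frac N{p^{2/3}M^{1/3}}\asymp\nu^{-(4c_0+1)/3}.$$

Take $c_2=\lfloor3c_1\gamma/(1-\gamma)\rfloor$ and $c_1$ sufficiently large. For large $\nu$, this ratio then exceeds $p^{-\tau}$, and $\log M/\log p$ is within $\tau$ of $\gamma$. ∎

### A.8 Proof of Theorem 4

In both parts take $T=\ell=1$ and $N=Q=\nu^{c_1}$. Then $M=2\nu+2$, and $\ker L_{\rm act}$ has dimension two.

(a) Take $h=\nu^{c_1+c_0}$, and replace each core by a single gene with coefficient $\pm a\sqrt h$. Now $Q\le p\le\nu^{c_1+c_0}$ for large $\nu$. Add weighted loops to every pathway so that the core genes have degree $hp$ and all other genes have degree $p$.

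Dividing the coefficients by the square roots of these degrees gives a vector that is constant on each of the two active components. So $\beta^z$ lies in the null space of the corresponding sum of normalized Laplacians, and this null space has dimension two. Replacing the cores preserves all the norms and distances used in (10) and Lemma 4. Since $QB/h=1/\nu$, that lemma applies.

(b) Keep the original cores, take $h=\nu^{2c_0}$, and use the coefficients $\beta^\circ(F(z))$. Then $Q\le p\le2\nu^{c_1+2c_0}$, and the second case of Lemma 4 applies. By (10), the squared distance from the coefficients to $\ker L_{\rm act}$ is at most $N\nu^{-c_0}/n$.

In both parts, a sufficiently large $c_1$ gives $N\ge p^{1-\tau}$ and $M\le p^\tau$. ∎

## REFERENCES

Anderson,W.N. and Duffin,R.J. (1969) Series and parallel addition of matrices. *J. Math. Anal. Appl.*, **26**, 576–594.

Argyriou,A. *et al.* (2005) Combining graph Laplacians for semi-supervised learning. *Adv. Neural Inf. Process. Syst.*, **18**.

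Barrington,D.A. (1989) Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Comput. Syst. Sci.*, **38**, 150–164.

Bellec,P.C. and Yang,D. (2020) The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. *Proc. 37th International Conference on Machine Learning*.

Cesa-Bianchi,N. *et al.* (2007) Improved second-order bounds for prediction with expert advice. *Mach. Learn.*, **66**, 321–352.

Dalalyan,A.S. and Salmon,J. (2012) Sharp oracle inequalities for aggregation of affine estimators. *Ann. Stat.*, **40**, 2327–2355.

Decatur,S.E. *et al.* (1999) Computational sample complexity. *SIAM J. Comput.*, **29**, 854–879.

Gu,C. and Wahba,G. (1991) Minimizing GCV/GML scores with multiple smoothing parameters via the Newton method. *SIAM J. Sci. Stat. Comput.*, **12**, 383–398.

Huang,J. *et al.* (2011) The sparse Laplacian shrinkage estimator for high-dimensional regression. *Ann. Stat.*, **39**, 2021–2046.

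Juditsky,A. and Nemirovski,A. (2018) Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Stat.*, **46**, 1603–1629.

Kearns,M. and Valiant,L. (1994) Cryptographic limitations on learning Boolean formulae and finite automata. *J. ACM*, **41**, 67–95.

Kivinen,J. and Warmuth,M.K. (1997) Exponentiated gradient versus gradient descent for linear predictors. *Inf. Comput.*, **132**, 1–63.

Koltchinskii,V. and Lounici,K. (2017) Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, **23**, 110–133.

Koltchinskii,V. and Yuan,M. (2010) Sparsity in multiple kernel learning. *Ann. Stat.*, **38**, 3660–3695.

Li,C. and Li,H. (2008) Network-constrained regularization and variable selection for analysis of genomic data. *Bioinformatics*, **24**, 1175–1182.

Li,C. and Li,H. (2010) Variable selection and regression analysis for graph-structured covariates with an application to genomics. *Ann. Appl. Stat.*, **4**, 1498–1516.

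Naor,M. and Reingold,O. (2004) Number-theoretic constructions of efficient pseudo-random functions. *J. ACM*, **51**, 231–262.

Steinhardt,J. and Liang,P. (2014) Adaptivity and optimism: an improved exponentiated gradient algorithm. *Proc. 31st International Conference on Machine Learning*.

Tran,H. *et al.* (2022) The generalized elastic net for least squares regression with network-aligned signal and correlated design. arXiv:2211.00292.

Tsuda,K. *et al.* (2005) Fast protein classification with multiple networks. *Bioinformatics*, **21** (Suppl. 2), ii59–ii65.

Wood,S.N. and Fasiolo,M. (2017) A generalized Fellner–Schall method for smoothing parameter optimization with application to Tweedie location, scale and shape models. *Biometrics*, **73**, 1071–1081.

Zhang,Y. *et al.* (2014) Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *Proc. 27th Conference on Learning Theory*.
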